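\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}{n_{\mathrm{rand}}}
\newcommand{\nd}{n_{\mathrm{det}}}

\title{How Much Does Randomness Help in Adaptive Data Analysis?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
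\maketitle

\begin{abstract}
Cohen et al.\ (2026) showed that a deterministic mechanism needs $\tilde\Omega(k)$ samples to answer $k$ adaptive statistical queries from an unbounded analyst, whereas a randomized one needs only $\tilde O(\sqrt k)$. For analyses with long answers, such as training a model, the gap between the known deterministic and randomized bounds grows with the length of the answers. We ask how large the gap really is.

We show that the price of determinism is additive, and amounts to about one sample per analysis. This holds for every \emph{convex task} over finite alphabets, a class that includes bounded loss minimization and bounded mean estimation in any norm. Suppose that randomized mechanisms can answer $k$ adaptive instances of such a task from $n$ samples, over every finite domain. If data points have $\poly(n+k)$ bits, then a \emph{deterministic} mechanism can do so from $O(n+k)$ samples, with an arbitrarily small constant increase in error. The bound does not depend on the length of the answers. For example, $k$ adaptive learning problems over $p$-bit models can be solved deterministically to constant accuracy from $O(p\sqrt k+k)$ samples, compared with $\tilde O(pk)$ for sample splitting.

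The additive term is optimal. Over large domains, every nontrivial convex task requires $\Omega(k/\log k)$ samples deterministically, and some task that a randomized mechanism solves without any data requires $\Omega(k)$. We also show that some bound on the length of the data points is necessary. All results are information-theoretic: neither the analyst nor the mechanism is computationally bounded.
\end{abstract}

\section{Introduction}

A dataset is rarely analyzed only once, and later analyses are usually chosen in light of earlier results. This feedback lets an analyst fit the sample instead of the population. The \emph{Adaptive Data Analysis (ADA)} problem of Dwork et al.~\cite{DFHPRR15} models the situation as a game. A mechanism receives $n$ i.i.d.\ samples from an unknown distribution $\PP$ over a domain $\X$. An adversarial analyst asks $k$ queries, one after the other, and every answer must be accurate with respect to $\PP$.

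The best known mechanisms are randomized. At constant accuracy, $\tilde O(\sqrt k)$ samples suffice for statistical queries, which ask for the mean of a bounded function~\cite{DFHPRR15,BNSSSU16}, and this is optimal over large domains~\cite{HU14,SU15}. Bassily et al.~\cite{BNSSSU16} extended the theory to queries that ask for an entire model. If each query asks to minimize a bounded loss over $2^p$ candidates, then $\tilde O(p\sqrt k)$ samples suffice.

Cohen, Kaplan, Mansour, Sapir, Stemmer, and Tsfadia~\cite{CKMSST26} recently proved that randomness cannot be avoided. An unbounded analyst can make any deterministic mechanism fail within $O(n\log n)$ statistical queries, by forcing it to reveal a constant amount of information about its sample in every round. Since splitting the sample into $k$ parts answers $k$ statistical queries from $\tilde O(k)$ samples, this settles the case of statistical queries at constant accuracy, up to logarithmic factors.

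For richer analyses the question remains. To our knowledge, the deterministic bounds available for loss minimization over large domains come from sample splitting or from description length~\cite{DFHPRR15b}, and both are about $pk$. The lower bound of~\cite{CKMSST26} is consistent with two very different explanations. Perhaps a deterministic mechanism cannot reuse data, and has to pay the full cost of every analysis. Or perhaps it has to give up about one sample in each round, and can otherwise reuse data as well as a randomized mechanism can.

\subsection{Our Contributions}

We show that the second explanation is correct, for a broad class of analyses.

A \emph{task} has a finite set $Z$ of records, a finite set $\Theta$ of answers, and an error $\err(\theta,D)$ for each answer $\theta$ and each distribution $D$ over $Z$. A \emph{query} is a map $\phi:\X\to Z$, and it asks for an answer with small error on the distribution $\phi(\PP)$. The task is \emph{convex} if each $\err(\theta,\cdot)$ is a maximum of expectations of $[-1,1]$-valued functions. Statistical queries, bounded mean estimation in any norm, and the minimization of any bounded loss are convex tasks. The loss itself need not be convex.

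Let $\nr(k,\eps)$ and $\nd(k,\eps)$ be the least sample sizes with which randomized and deterministic mechanisms, respectively, can answer $k$ adaptive queries within error $\eps$, with probability $9/10$, over every finite domain. For a given domain $\X$, let
\[
 d=\max\bigl\{2,\ \min\{\log|\X|,\log|Z|\}\bigr\}.
\]
Thus $d$ is small if either the data points or the records are short.

\paragraph{Main result: a general derandomization theorem.}

\begin{theorem}\label{thm:main}
Fix a convex task, $\alpha\in(0,1)$, and an integer $n\ge\nr(k,\eps)$. Over every finite domain $\X$ there is a deterministic mechanism that answers $k$ adaptive queries within error $\eps+\alpha$, with probability at least $9/10$, using
\[
 O\left(\frac n{\alpha^2}+\frac k\alpha\Bigl(1+\frac{\log d}{\log(n+k)}\Bigr)+\frac1{\alpha^4}\right)
\]
samples. The implied constant is universal. In particular, if $\alpha$ is a constant and $d\le\poly(n+k)$, then $O(n+k)$ samples suffice.
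\end{theorem}

Under the last two conditions, randomness saves more than a constant factor only when the queries outnumber the samples. Neither the number of possible answers nor the number of coins used by the original mechanism appears in the bound. One consequence is that deterministic mechanisms can beat sample splitting by a polynomial factor.

\begin{corollary}\label{cor:learning}
Consider the minimization of a $[0,1]$-valued loss over at most $2^p$ models, where $p\ge1$, and suppose that $d\le\poly(p+k)$. For every constant $\alpha>0$, a deterministic mechanism answers $k$ adaptive queries with excess loss at most $\alpha$, with probability at least $9/10$, using $O(p\sqrt k+k)$ samples.
\end{corollary}

For $k\le p^2$ this recovers the randomized bound of~\cite{BNSSSU16}. At $k=p^2$ it uses $O(p^2)$ samples, while sample splitting uses about $p^3$.

\paragraph{Mechanisms with limited randomness.}
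Theorem~\ref{thm:main} rests on the fact that an adaptive analysis needs only logarithmically many random bits, however long its answer is.

\begin{theorem}\label{thm:bits}
In the setting of Theorem~\ref{thm:main}, there is a mechanism over $\X$ that uses $O(n/\alpha^2)$ samples and $O(k\log(nkd/\alpha))$ random bits, and answers $k$ adaptive queries within error $\eps+\alpha$ with probability at least $19/20$.
\end{theorem}

\paragraph{Matching lower bounds.}
Call a task \emph{$\eps$-trivial} if one answer has error at most $\eps$ on all distributions. We first extend the lower bound of~\cite{CKMSST26} from statistical queries to all nontrivial convex tasks, although over a much larger domain than theirs.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$ and fix a convex task that is not $(\eps+\alpha)$-trivial. If $n$ samples and $b$ random bits suffice for $k$ adaptive queries within error $\eps$ over every finite domain, then $b+n\log(2n/\alpha)=\Omega(k)$.
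\end{theorem}

For such a task, with constant $\alpha$, $k\ge2$, and $\log|Z|\le\poly(k)$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
\[
 \nd(k,\eps+\alpha)=O\bigl(\nr(k,\eps)+k\bigr),
 \qquad
 \nd(k,\eps)=\Omega\Bigl(\nr(k,\eps)+\frac k{\log k}\Bigr).
\]
The next theorem shows that neither the term $k$ in the upper bound nor the number of bits in Theorem~\ref{thm:bits} can be improved in general. It also shows that some dependence on $d$ is necessary.

\begin{theorem}\label{thm:tight}
\leavevmode
\begin{enumerate}
\item For all integers $s\ge k\ge2^{10}$ there is a convex task with $\log|Z|=\Theta(s\log k)$ such that the following holds. A randomized mechanism answers $k$ adaptive queries within error $0.1$ without looking at its sample. Yet achieving error $1/2$ over every finite domain, with at most $k/800$ samples, requires at least $(k\log s)/50$ random bits. In particular, $\nd(k,1/2)>k/800$.
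\item For every $n$ there is a convex task, with a very large set $Z$, for which a randomized mechanism answers one query within error $0.1$ without looking at its sample, but $\nd(1,1/2)>n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Our transformation is not computationally efficient, and we do not claim that its dependence on $\alpha$ is optimal. It invokes the randomized mechanism on an auxiliary domain, so it does not preserve guarantees that hold only for small domains. When $d$ is superpolynomial in $n+k$, we leave open whether the term $k\log d/\log(n+k)$ is tight.
\end{remark}

\subsection{Technical Overview for Theorem~\ref{thm:main}}

\subsubsection{A na\"ive attempt}
The order of $t$ additional samples is a source of about $t\log t$ secret bits, unless $\PP$ is so concentrated that it can simply be learned. So it is enough to prove Theorem~\ref{thm:bits}. The usual way to save random bits is Newman's argument~\cite{New91}: sample a short list of seeds, and take a union bound over all inputs. Here, however, the input includes the analyst's strategy. The number of strategies is doubly exponential in the total length of the answers. With $p$-bit answers this argument gives a seed of about $pk$ bits, which is little better than sample splitting.

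\subsubsection{Reducing to a single round}
We avoid the union bound over analysts by passing to a non-interactive object. A \emph{solver} maps a tuple $\z\in Z^N$ to a distribution over answers that are accurate for $\z$ itself. Its \emph{influence} is the sum, over $i$, of the squared Hellinger distance by which this distribution moves when $z_i$ is withheld. A solver whose influence is much smaller than $N/k$ can be run $k$ times on the same sample without overfitting.

Conversely, every accurate mechanism contains such a solver. Run the mechanism on the uniform distribution over $N$ points, and let $p_i$ be the analyst's posterior probability that point $i$ is in the sample. If $p_i\le1/2$ and the next answer is sensitive to the value of the query at $i$, then this answer moves $p_i$. The $p_i$ are martingales and $\sum_ip_i^2\le n$. Hence there is a history after which \emph{no} query increases $\sum_ip_i^2$ by more than $O(n/k)$ in expectation. Freezing the mechanism at that history yields a solver with influence $O(n/k)$.

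\subsubsection{Reducing the entropy of a solver}
A solver has at most $2^{Nd}$ relevant inputs, so a union bound now costs only about $\log(Nd)$ bits of seed. But we cannot fix all of its coins, because that destroys its stability. We fix almost all of them. Draw an exponential variable $W_\theta$ for every answer, and replace the output distribution $p$ by the distribution proportional to $(p(\theta)/W_\theta)^2$. In expectation over $W$, the new distribution has constant entropy, and squared Hellinger distances grow by only a constant factor. A list of $\poly(N,k,d)$ vectors $W$ then works for all inputs simultaneously. Choosing a vector from the list and sampling an answer takes logarithmically many bits.

\subsection{Other Related Works}

The closest work is~\cite{CKMSST26}. Besides their lower bound, Cohen et al.\ derandomize statistical queries against \emph{efficient} analysts, by extracting a short seed from the order of the sample and applying a pseudorandom generator. Our last step uses the same source of bits, with an extractor in the style of Elias~\cite{Eli72}. Dwork et al.~\cite{DFHPRR15b} gave deterministic mechanisms for statistical queries over small domains. For randomized mechanisms, the dependence on accuracy was recently determined up to logarithmic factors by Gribelyuk et al.~\cite{GLLMWYZ26}.

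Several works save random bits for numerical answers by rounding. Hoza and Klivans~\cite{HK18} do so for adaptive calls to an estimation algorithm. Canonne, Su, and Vadhan~\cite{CSV25} and Ghentiyala~\cite{Ghe25} do so for differentially private counting queries. For general tasks, Hopkins and Moran~\cite{HM25} relate the randomness needed for replicability and privacy to global stability. Their conversions increase the sample size exponentially in the number of bits, while we need to preserve it up to a constant.

Our notion of influence is a Hellinger version of the average leave-one-out KL stability of Feldman and Steinke~\cite{FS18}. That stability is necessary as well as sufficient was shown for non-adaptive learning by Shalev-Shwartz et al.~\cite{SSSS10}. Our reweighting is a finite analogue of the Poisson private representation of Liu, Chen, \"Ozg\"ur, and Li~\cite{LCOL24}, which they introduced to reduce the communication of private mechanisms. We need different properties of it, and prove them directly. The fixed-point step in Theorem~\ref{thm:tight} follows the topological approach to list replicability~\cite{CMY23,DPVV23}.

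\section{Preliminaries}

Logarithms and the Shannon entropy $H$ are in base $2$. For distributions $p,q$ on a finite set, let $\Hel(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard facts that $\TV\le\Hel\le\sqrt2$ and that $\Hel^2$ is jointly convex. For nonzero vectors $v,w$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
 \Bigl\|\frac v{\|v\|}-\frac w{\|w\|}\Bigr\|\le\frac{2\|v-w\|}{\|v\|}.
\end{equation}
This also holds for $w=0$ if $w/\|w\|$ is read as an arbitrary unit vector.

\begin{definition}[Convex task]
A \emph{convex task} consists of nonempty finite sets $Z$ and $\Theta$, and a nonempty compact set $G_\theta\subseteq[-1,1]^Z$ for each $\theta\in\Theta$. The error of $\theta$ on a distribution $D$ over $Z$ is
\[
 \err(\theta,D)=\max_{g\in G_\theta}\ \E_{z\sim D}[g(z)].
\]
For $\z\in Z^N$, we write $\err(\theta,\z)$ for the error on the empirical distribution of $\z$.
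\end{definition}

Statistical queries with values in a finite grid have $G_\theta=\{z-\theta,\ \theta-z\}$. Mean estimation within a set of diameter $1$ has $G_\theta=\{\langle u,z-\theta\rangle:\|u\|_*\le1\}$. Minimizing a loss $\ell:\Theta\times Z\to[0,1]$ has $G_\theta=\{\ell(\theta,\cdot)-\ell(\theta',\cdot):\theta'\in\Theta\}$. In the last case, taking $Z$ to be the set of all grid-valued loss vectors lets the analyst choose a new loss in every round.

Every convex task satisfies
\begin{equation}\label{eq:lip}
 |\err(\theta,D)-\err(\theta,D')|\le2\TV(D,D').
\end{equation}
We fix an arbitrary record $z_0\in Z$.

\begin{definition}[Accuracy]
A mechanism over $\X$ receives $S\sim\PP^n$, where $n\ge1$. In each round $j\in[k]$, the analyst chooses $\phi_j:\X\to Z$ based on the earlier answers. The mechanism sees all of $\phi_j$ and returns $\theta_j\in\Theta$. It is \emph{$(\eps,k)$-accurate} if, for every $\PP$ and every analyst, with probability at least $9/10$ we have $\err(\theta_j,\phi_j(\PP))\le\eps$ for all $j$.

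We say that $(n,b,k,\eps)$ is \emph{achievable} if every finite domain has an $(\eps,k)$-accurate mechanism with $n$ samples and $b$ private random bits. Thus $\nd$ corresponds to $b=0$ and $\nr$ to $b=\infty$.
\end{definition}

By averaging, it suffices to consider deterministic analysts.

\begin{definition}[Solver]\label{def:solver}
An \emph{$(N,\eps,\eta,h)$-solver} consists of maps $A,A_1,\dots,A_N$ from $Z^N$ to distributions over $\Theta$, where $A_i(\z)$ does not depend on $z_i$, such that for every $\z\in Z^N$:
\begin{enumerate}
\item (Correctness) Every $\theta$ in the support of $A(\z)$ satisfies $\err(\theta,\z)\le\eps$.
\item (Influence) $\sum_{i=1}^N\Hel^2(A(\z),A_i(\z))\le\eta$.
\item (Entropy) $H(A(\z))\le h$.
\end{enumerate}
A solver \emph{on $Z'\subseteq Z$} is defined in the same way, with inputs restricted to $(Z')^N$.
\end{definition}

\section{From Mechanisms to Solvers}\label{sec:extract}

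In this section we prove the following proposition. The upper bounds use it with $b=\infty$, and the lower bounds use it with finite $b$.

\begin{proposition}\label{prop:extract}
Suppose that $(n,b,k,\eps)$ is achievable. For every $\alpha\in(0,1)$ and every $N\ge8n/\alpha^2$, there is an
\[
 \Bigl(N,\ \eps+\alpha,\ \frac{200n}k,\ \frac{5(b+n\log N)}k\Bigr)\text{-solver}.
\]
\end{proposition}

\subsection{Natural mechanisms}

A mechanism over $[N]$ is \emph{natural} if each answer is a function of its sample $S\in[N]^n$, its coins, and the values that the queries so far take on $S$. We allow it to depend on the identities of the sample points.

\begin{lemma}\label{lem:natural}
If $(n,b,k,\eps)$ is achievable, then for every $N$ there is a natural mechanism over $[N]$, with $n$ samples and $b$ random bits, that is $(\eps,k)$-accurate for the uniform distribution.
\end{lemma}

For $b=\infty$ this is the one-time pad argument of~\cite{HU14}. For finite $b$ we use Ramsey theory, as the preliminary version of~\cite{CKMSST26} did for statistical queries.

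The theorem of Ne\v set\v ril and R\"odl~\cite{NR77} and of Abramson and Harrington~\cite{AH78} concerns finite linearly ordered structures in a finite relational language. It states that for all such structures $F,B$ and every $r$, there is such a structure $C$ with the following property: every $r$-coloring of the induced copies of $F$ in $C$ is constant within some induced copy of $B$.

The \emph{type} of a tuple records the equalities, the order, and the relations among its entries. Color each set by the list of colors of the tuples that enumerate it, and apply the theorem once for each $F$ of size at most $m$. This gives the following form.
\begin{quote}
For all $B,m,r$ there is a $C$ such that, for every $r$-coloring of the tuples of length at most $m$ from $C$, there is an induced copy of $B$ within which the color of a tuple depends only on its type.
\end{quote}

\begin{proof}[Proof of Lemma~\ref{lem:natural}]
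\emph{The case $b=\infty$.} Identify $Z$ with a cyclic group, and let $\MM$ be accurate over $[N]\times Z^k$. Given $S$, draw independent uniform pads $w_1,\dots,w_N\in Z^k$, and run $\MM$ on the sample in which each $i$ is replaced by $(i,w_i)$. On query $\phi_j$, set $c_{i,j}=\phi_j(i)+w_{i,j}$ for $i\in S$, and draw $c_{i,j}$ uniformly for $i\notin S$. Give $\MM$ the query $(i,y)\mapsto c_{i,j}-y_j$ and return its answer. This mechanism is natural.

For $i\notin S$, the pad $w_{i,j}$ is independent of the sample of $\MM$ and of all earlier rounds. So the interaction has the same distribution if we set $c_{i,j}=\phi_j(i)+w_{i,j}$ for all $i$. In that experiment, fix the pads. Then $\MM$ faces a legal analyst, its distribution is uniform on the points $(i,w_i)$, and its $j$th query takes the value $\phi_j(i)$ at $(i,w_i)$. Accuracy follows.

\emph{The case $b<\infty$.} Use one binary relation $R_z$ for each $z\in Z$. The elements of $B$ are $1,\dots,N$, followed by all pairs $(j,\phi)\in[k]\times Z^N$, ordered by $j$ first. The relation $R_z(i,(j,\phi))$ holds when $\phi(i)=z$, and no other relations hold. Take $C$ as above, with $m=n+k$ and $r=|\Theta|^{2^b}$, and let $\MM$ be an accurate mechanism whose domain is the set of elements of $C$.

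Every $c\in C$ defines a query $q_c$, which maps $x$ to the first $z$ such that $R_z(x,c)$ holds, or to $z_0$ if there is none. Color $(x_1,\dots,x_n,c_1,\dots,c_j)$ by the function that maps each seed to the $j$th answer of $\MM$ on the sample $(x_1,\dots,x_n)$ and the queries $q_{c_1},\dots,q_{c_j}$. Color shorter tuples arbitrarily, and identify $B$ with a copy in which colors depend only on types.

Our mechanism runs $\MM$ on $S$, and translates a query $\phi$ in round $j$ into $q_{(j,\phi)}$. The translated query agrees with $\phi$ on $[N]$, so accuracy is preserved. The type of $(S,(1,\phi_1),\dots,(j,\phi_j))$ is determined by $S$ and the values of $\phi_1,\dots,\phi_j$ on $S$. Hence the mechanism is natural.
\end{proof}

\subsection{Removing the failure probability}

A solver must always be correct. The next lemma achieves this by suppressing bad answers gradually.

\begin{lemma}\label{lem:repair}
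Let $N\ge4/\alpha$. Suppose that $A,A_1,\dots,A_N$ satisfy Definition~\ref{def:solver}, except that correctness is replaced by $\Pr_{\theta\sim A(\z)}[\err(\theta,\z)>\eps]\le\delta$, where $\delta\le1/3$. Then there is an
\[
 \Bigl(N,\ \eps+\alpha,\ 12\eta+\frac{192\,\delta}{\alpha^2N},\ \frac{3h}2\Bigr)\text{-solver}.
\]
\end{lemma}

\begin{proof}
Let $\psi:\mathbb R\to[0,1]$ equal $1$ up to $\eps+\alpha/2$, equal $0$ from $\eps+\alpha$ on, and be linear in between. Let $\z^i$ be $\z$ with its $i$th entry replaced by $z_0$. Define
\[
 v(\theta)=\psi(\err(\theta,\z))\sqrt{A(\z)(\theta)},\qquad
 v_i(\theta)=\psi(\err(\theta,\z^i))\sqrt{A_i(\z)(\theta)}.
\]
Set $A'(\z)=v^2/\|v\|^2$ and $A'_i(\z)=v_i^2/\|v_i\|^2$, using a fixed distribution if $v_i=0$. Then $A'_i$ does not depend on $z_i$, we have $\|v\|^2\ge2/3$, and $A'$ is correct with error $\eps+\alpha$.

By~\eqref{eq:lip}, the two arguments of $\psi$ differ by at most $2/N\le\alpha/2$. So the two multipliers are equal when $\err(\theta,\z)\le\eps$, and always differ by at most $4/(\alpha N)$. Therefore
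\[
 \|v-v_i\|^2\le2\Hel^2(A(\z),A_i(\z))+\frac{32\,\delta}{\alpha^2N^2}.
\]
By~\eqref{eq:normalize}, $\Hel^2(A'(\z),A'_i(\z))\le6\|v-v_i\|^2$. Summing over $i$ gives the influence bound.

Finally, $A'(\z)\le\frac32A(\z)$ pointwise, so $A(\z)$ is a mixture in which $A'(\z)$ has weight $2/3$. Concavity of entropy gives $H(A'(\z))\le3h/2$.
\end{proof}

\subsection{Finding a history after which every query is cheap}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Take the natural mechanism of Lemma~\ref{lem:natural}, with the uniform distribution $U$ on $[N]$. Let $\omega$ consist of its sample $S$ and its coins. A \emph{history} $T$ is a list of queries and answers such that those queries produce those answers with positive probability. Let $\pi_T$ be the law of $\omega$ conditioned on this event, and let
\[
 p_i(T)=\Pr_{\pi_T}[i\in S].
\]
Call $i$ \emph{common} if $p_i(T)>1/2$. Since $\sum_ip_i(T)\le n$, at most $2n$ points are common.

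\paragraph{A candidate for each history.}
Fix $T$ of length less than $k$. For $\z\in Z^N$, let $\phi_\z$ be the query with value $z_0$ at common points and value $z_i$ at every other point $i$. Let $A^T(\z)$ be the law of the next answer to $\phi_\z$ when $\omega\sim\pi_T$. If $i$ is common, set $A^T_i=A^T$. Otherwise, let $A^T_i(\z)$ be the law of that answer conditioned on $i\notin S$. In both cases $A_i^T(\z)$ does not depend on $z_i$. In the second case this is because the mechanism is natural.

Let $T'$ be the history extended by $\phi_\z$ and its answer $\theta$. If $i$ is not common, Bayes' rule gives
\[
 A_i^T(\z)(\theta)=A^T(\z)(\theta)\cdot\frac{1-p_i(T')}{1-p_i(T)}.
\]
Using $(\sqrt r-1)^2\le(r-1)^2$ and $1-p_i(T)\ge1/2$, we obtain
\begin{equation}\label{eq:influence}
 I(T,\z):=\sum_i\Hel^2\bigl(A^T(\z),A^T_i(\z)\bigr)\le4\sum_i\E\bigl(p_i(T')-p_i(T)\bigr)^2.
\end{equation}
Let $f(T,\z)$ be the probability that $\theta\sim A^T(\z)$ has error more than $\eps$ on $\phi_\z(U)$. Put $L=b+n\log N$, and define
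\[
 \operatorname{cost}(T,\z)=f(T,\z)+\frac{I(T,\z)}{40n}+\frac{H(A^T(\z))}{10L}.
\]
The last term is omitted when $b=\infty$.

\paragraph{The greedy analyst.}
Consider the analyst that, after each history $T$, asks $\phi_\z$ for a $\z$ of maximum cost. Let $T_0,\dots,T_k$ be the resulting histories. The conditional law of $\omega$ given $T_j$ is $\pi_{T_j}$. Let $f_j,I_j,H_j$ be the failure probability, influence, and entropy in round $j$, and let $\mathcal G_j$ be the event that all answers before round $j$ have error at most $\eps$. We have three bounds.
\begin{enumerate}
\item $\sum_j\E[\mathbf 1_{\mathcal G_j}f_j]$ is the probability that some answer fails, so it is at most $1/10$.
\item Each sequence $(p_i(T_j))_j$ is a martingale. By~\eqref{eq:influence}, $\sum_j\E I_j\le4\,\E\sum_ip_i(T_k)^2\le4n$.
\item By the chain rule, $\sum_j\E H_j$ is the entropy of the sequence of answers. This sequence is a function of $\omega$, so its entropy is at most $L$.
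\end{enumerate}
Thus the expected total cost of the rounds $j$ in which $\mathcal G_j$ holds is at most $3/10$. The expected number of these rounds is at least $9k/10$. So some history $T$ satisfies $\max_\z\operatorname{cost}(T,\z)\le1/(3k)$.

\paragraph{The solver.}
For this $T$ and every $\z$, the influence is at most $40n/(3k)$ and the entropy is at most $10L/(3k)$. The empirical distribution of $\z$ is within total variation distance $2n/N$ of $\phi_\z(U)$. By~\eqref{eq:lip}, the answer has error at most $\eps+4n/N\le\eps+\alpha/2$ on $\z$, except with probability $\delta=1/(3k)$. Apply Lemma~\ref{lem:repair} with $\alpha/2$. The resulting solver has error $\eps+\alpha$, entropy at most $5L/k$, and influence at most $160n/k+32/(nk)\le200n/k$.
\end{proof}

\section{Reducing the Entropy of a Solver}\label{sec:entropy}

\subsection{Random reweighting}

Let $W=(W_\theta)_{\theta\in\Theta}$ be independent exponential variables of rate $1$. For a distribution $p$ over $\Theta$, define
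\[
 p^W(\theta)=\frac{(p(\theta)/W_\theta)^2}{\sum_{\theta'}(p(\theta')/W_{\theta'})^2}.
\]
This distribution has the same support as $p$.

\begin{lemma}\label{lem:reweight}
For all distributions $p,q$ over $\Theta$,
\[
 \E\bigl[\Hel^2(p^W,q^W)\bigr]\le32\Hel^2(p,q)
 \qquad\text{and}\qquad
 \E\bigl[2^{H(p^W)/4}\bigr]\le3.
\]
\end{lemma}

\begin{proof}
Let $v(\theta)=p(\theta)/W_\theta$ and $R_\theta=v(\theta)/\|v\|_\infty\in[0,1]$, so that $p^W(\theta)\le R_\theta^2$. Fix $\theta$ with $p(\theta)>0$ and $u\in(0,1)$. The event $R_\theta>u$ says that $uW_\theta/p(\theta)$ is smaller than $\min_{\theta'\ne\theta}W_{\theta'}/p(\theta')$. These are independent exponential variables of rates $p(\theta)/u$ and $1-p(\theta)$, where rate $0$ means the value $\infty$. Hence
\[
 \Pr[R_\theta>u]=\frac{p(\theta)/u}{p(\theta)/u+1-p(\theta)}\le\frac{p(\theta)}u.
\]
Integrating over $u$ gives, for every $\theta$,
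\begin{equation}\label{eq:moments}
 \E R_\theta^2\le2p(\theta),\qquad\E R_\theta^{3/2}\le3p(\theta).
\end{equation}

By Jensen's inequality, $2^{H(p^W)/4}\le\sum_\theta p^W(\theta)^{3/4}\le\sum_\theta R_\theta^{3/2}$. Together with~\eqref{eq:moments}, this proves the second claim.

For the first claim, let $w(\theta)=q(\theta)/W_\theta$. We have $\sqrt{p^W}=v/\|v\|$ and $\sqrt{q^W}=w/\|w\|$. Applying~\eqref{eq:normalize} in both orders gives
\[
 \Hel^2(p^W,q^W)\le\sum_\theta\frac{4(v(\theta)-w(\theta))^2}{\max\{\|v\|^2,\|w\|^2\}}.
\]
Consider a term with $p(\theta)>q(\theta)$. It is at most $4(1-q(\theta)/p(\theta))^2\,p^W(\theta)$. By~\eqref{eq:moments}, its expectation is at most
\[
 \frac{8(p(\theta)-q(\theta))^2}{p(\theta)}\le32\bigl(\sqrt{p(\theta)}-\sqrt{q(\theta)}\bigr)^2.
\]
The terms with $q(\theta)>p(\theta)$ are symmetric, and the other terms vanish.
\end{proof}

\subsection{Fixing a short list of weights}

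\begin{proposition}\label{prop:entropy}
Let $|Z'|\le2^d$ and $\eta>0$. If there is an $(N,\eps,\eta,\infty)$-solver on $Z'$, then there is an $(N,\eps,64\eta,\log m+11)$-solver on $Z'$, where $m=\lceil(Nd+2)\max\{1,N/\eta\}\rceil$.
\end{proposition}

\begin{proof}
Draw independent copies $W^1,\dots,W^m$ of $W$. Fix an input $\z$, and let
\[
 I_l=\sum_i\Hel^2\bigl(A(\z)^{W^l},A_i(\z)^{W^l}\bigr),\qquad H_l=H\bigl(A(\z)^{W^l}\bigr).
\]
The $I_l$ are independent, lie in $[0,2N]$, and have mean at most $32\eta$ by Lemma~\ref{lem:reweight}. The multiplicative Chernoff bound gives
\[
 \Pr\Bigl[\frac1m\sum_lI_l>64\eta\Bigr]\le e^{-5\eta m/N}\le2^{-Nd-2}.
\]
The same lemma gives $\E\prod_l2^{H_l/4}\le3^m$. By Markov's inequality,
\[
 \Pr\Bigl[\frac1m\sum_lH_l>4\log6\Bigr]\le2^{-m}\le2^{-Nd-2}.
\]
There are at most $2^{Nd}$ inputs, so we can fix $W^1,\dots,W^m$ such that neither event occurs for any input. Define
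\[
 A'(\z)=\frac1m\sum_lA(\z)^{W^l},\qquad A'_i(\z)=\frac1m\sum_lA_i(\z)^{W^l}.
\]
Then $A'_i$ does not depend on $z_i$. Supports are unchanged, so $A'$ is correct. Joint convexity of $\Hel^2$ bounds the influence by $64\eta$. The entropy of the mixture is at most $\log m+4\log6\le\log m+11$.
\end{proof}

\section{A Deterministic Mechanism}\label{sec:mechanism}

\subsection{Running a solver on adaptive queries}

We need an adaptive subadditivity property of the Hellinger distance. Such inequalities are known~\cite{Jay09,FHQR24}, and we include a short proof of the version that we use.

\begin{lemma}\label{lem:chain}
Let $\mu,\nu$ be laws on $\Theta^k$, specified by conditional distributions $\mu_j,\nu_j$ of the $j$th symbol given each prefix. Let $h_j=\Hel^2(\mu_j,\nu_j)$, which is a function of the prefix, and let $V=\E_\mu\sum_jh_j$. Then $\TV(\mu,\nu)\le7\sqrt V$.
\end{lemma}

\begin{proof}
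We may assume $V\le1$. Define $\nu'$ by setting $\nu'_j=\nu_j$ if $h_1+\dots+h_j\le1$, and $\nu'_j=\mu_j$ otherwise. The laws $\nu$ and $\nu'$ agree on all sequences outside the event $\mathcal E=\{\sum_jh_j>1\}$, and $\mu(\mathcal E)\le V$. Hence $\TV(\nu,\nu')\le\nu'(\mathcal E)\le V+\TV(\mu,\nu')$, and
\[
 \TV(\mu,\nu)\le2\Hel(\mu,\nu')+V.
\]

Let $h'_j=\Hel^2(\mu_j,\nu'_j)$ and $\sigma=\sum_jh'_j$. Then $\sigma\le1$ always, and $\E_\mu\sigma\le V$. Let $\rho=\prod_j(1-h'_j/2)$. We have $\rho\ge1-\sigma/2$, and so $1/\rho-1\le\sigma$. For every prefix, $\sqrt{\mu_j\nu'_j}/(1-h'_j/2)$ is a probability distribution. Therefore $\sum\sqrt{\mu\nu'}/\rho=1$, where the sum is over all sequences. It follows that
\[
 \tfrac12\Hel^2(\mu,\nu')=\sum\sqrt{\mu\nu'}\,\Bigl(\frac1\rho-1\Bigr)\le\sum\sqrt{\mu\nu'}\,\sigma\le2V+\tfrac14\Hel^2(\mu,\nu').
\]
The last step uses $xy\le2x^2+(x-y)^2/4$. Thus $\Hel^2(\mu,\nu')\le8V$, and $\TV(\mu,\nu)\le2\sqrt{8V}+V\le7\sqrt V$.
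\end{proof}

\begin{proposition}\label{prop:compose}
Suppose that for every query $\phi:\X\to Z$ there is an $(N,\eps,\eta,h)$-solver $A^\phi$ on $\phi(\X)$, where $k\eta\le(\alpha/1120)^2N$. Then there is a mechanism over $\X$, with $N$ samples and $\lceil40k(h+2)\rceil$ random bits, that answers $k$ adaptive queries within error $\eps+\alpha$ with probability at least $19/20$.
\end{proposition}

\begin{proof}
On the sample $S=(x_1,\dots,x_N)$, answer each query $\phi$ by a fresh draw from $A^\phi(\phi(S))$. We first allow unlimited coins. Fix $\PP$ and a deterministic analyst.

We use the monitor argument of~\cite{BNSSSU16}. Associate a function $f_\tau:\X\to[-1,1]$ with each sequence of answers $\tau$, as follows. If all answers have error at most $\eps+\alpha$, let $f_\tau=0$. Otherwise, let $j$ be the first failing round, let $g\in G_{\theta_j}$ attain $\err(\theta_j,\phi_j(\PP))$, and let $f_\tau=g\circ\phi_j$. In the failing case $\E_\PP f_\tau>\eps+\alpha$, while correctness of the solver gives $\frac1N\sum_if_\tau(x_i)\le\err(\theta_j,\phi_j(S))\le\eps$. Hence
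\begin{equation}\label{eq:monitor}
 \alpha\Pr[\text{failure}]\le\frac1N\sum_i\E\bigl[\E_\PP f_\tau-f_\tau(x_i)\bigr].
\end{equation}

Let $\mu_S$ be the law of $\tau$ given $S$. Let $\nu_{S,i}$ be its law when $A_i^\phi$ replaces $A^\phi$ in every round. In the latter experiment $\tau$ is independent of $x_i$, so the $i$th expectation in~\eqref{eq:monitor} would be zero. The integrand lies in $[-2,2]$, so in the real experiment this expectation is at most $4\,\E_S\TV(\mu_S,\nu_{S,i})$.

Let $V_{S,i}$ be the quantity $V$ of Lemma~\ref{lem:chain} for this pair of laws. For all $i$ it is an expectation under the same law $\mu_S$, so the influence bound gives $\sum_iV_{S,i}\le k\eta$. By Lemma~\ref{lem:chain} and Cauchy--Schwarz,
\[
 \alpha\Pr[\text{failure}]\le\frac{28}N\,\E_S\sum_i\sqrt{V_{S,i}}\le28\sqrt{\frac{k\eta}N}\le\frac\alpha{40}.
\]

Knuth and Yao~\cite{KY76} showed that any distribution $p$ on a finite set can be sampled exactly using at most $H(p)+2$ fair bits in expectation. So the interaction uses at most $k(h+2)$ bits in expectation, and it exceeds the stated budget with probability at most $1/40$. If that happens, the mechanism answers arbitrarily. The total failure probability is at most $1/20$.
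\end{proof}

\subsection{Taking the bits from the order of the sample}

\begin{lemma}\label{lem:order}
Suppose that a mechanism $\MM$ over $\X$, with $N$ samples and $b$ random bits, answers $k$ adaptive queries within error $\eps$ with probability at least $19/20$, for every distribution and analyst. Let $\alpha\in(0,1)$, and let $t$ be an integer with
\[
 t\ge(160/\alpha)^4\qquad\text{and}\qquad\frac\alpha{32}\,t\log t\ge b+7.
\]
Then there is a deterministic $(\eps+\alpha,k)$-accurate mechanism over $\X$ with $N+t$ samples.
\end{lemma}

\begin{proof}
Let $S'$ be the last $t$ samples, $\hat\PP$ their empirical distribution, and $K$ the number of distinct orderings of $S'$. The mechanism has two modes.
\begin{itemize}
\item If $K\ge2^{b+7}$, it runs $\MM$ on the first $N$ samples. The seed is the lexicographic rank of $S'$ among its orderings, modulo $2^b$. Given $\hat\PP$, the rank is uniform, so the seed is within total variation distance $2^b/K\le1/128$ of uniform.
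\item Otherwise, it answers each query $\phi$ by a minimizer of $\err(\cdot,\phi(\hat\PP))$. The minimum is at most $\eps$, because $\MM$ is accurate for the distribution $\hat\PP$ too. By~\eqref{eq:lip}, all these answers have error at most $\eps+\alpha$ if $\TV(\PP,\hat\PP)\le\alpha/2$.
\end{itemize}
Since $\frac1{20}+\frac1{128}+\frac1{40}<\frac1{10}$, it remains to show that
\[
 \Pr\bigl[K<2^{b+7}\text{ and }\TV(\PP,\hat\PP)>\alpha/2\bigr]\le1/40.
\]
Call $x$ \emph{light} if $\PP(x)<t^{-1/2}$, and \emph{heavy} otherwise. Let $\lambda$ be the total mass of the light points.

\paragraph{Case 1: $\lambda\le\alpha/4$.}
We have $\TV(\PP,\hat\PP)\le\lambda+\sum_{x\text{ heavy}}|\PP(x)-\hat\PP(x)|$. There are at most $\sqrt t$ heavy points, so the expectation of the sum is at most $\sum_{x\text{ heavy}}\sqrt{\PP(x)/t}\le t^{-1/4}\le\alpha/160$. By Markov's inequality, the sum exceeds $\alpha/4$ with probability at most $1/40$.

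\paragraph{Case 2: $\lambda>\alpha/4$.}
The number $m$ of light samples is at least $\alpha t/8$, except with probability $e^{-\alpha t/32}$. Let $n_x$ be the multiplicity of $x$ in $S'$, and let $r=\lceil6\sqrt t\rceil$. For light $x$,
\[
 \Pr[n_x\ge r]\le\frac{(t\PP(x))^r}{r!}\le\PP(x)\sqrt t\,\Bigl(\frac{e\sqrt t}r\Bigr)^r\le\PP(x)\sqrt t\,2^{-r}.
\]
So, except with probability $e^{-\alpha t/32}+\sqrt t\,2^{-6\sqrt t}\le1/40$, we have $m\ge\alpha t/8$ and all light multiplicities are below $6\sqrt t$. In that case
\[
 K\ge\frac{m!}{\prod_{x\text{ light}}n_x!}\ge\Bigl(\frac m{6e\sqrt t}\Bigr)^m\ge\Bigl(\frac{\alpha\sqrt t}{48e}\Bigr)^m\ge t^{m/4}\ge t^{\alpha t/32}\ge2^{b+7}.\qedhere
\]
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $N=\lceil Cn/\alpha^2\rceil$ for a large universal constant $C$. Proposition~\ref{prop:extract}, with $b=\infty$, gives an $(N,\eps+\alpha/2,200n/k,\infty)$-solver. For each query $\phi$, restrict this solver to $\phi(\X)$, which has at most $2^d$ elements, and apply Proposition~\ref{prop:entropy}. Here $m=O(nkd/\alpha^4)$. The resulting solver has influence at most $12800n/k$ and entropy $O(\log(nkd/\alpha))$. For large $C$ we have $12800n\le(\alpha/2240)^2N$, so Proposition~\ref{prop:compose} applies with $\alpha/2$ and gives the required mechanism.
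\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:bits}, with $\alpha/2$, gives a mechanism with $O(n/\alpha^2)$ samples and $b=O(k\log(nkd/\alpha))$ bits. For a large universal constant $C'$, let
\[
 t=\Bigl\lceil C'\Bigl(\frac1{\alpha^4}+n+\frac k\alpha\Bigl(1+\frac{\log d}{\log(n+k)}\Bigr)\Bigr)\Bigr\rceil.
\]
Since $t\ge n+k$ and $t\ge1/\alpha$,
\[
 \alpha t\log t\ge C'k\Bigl(\frac12\log\frac{n+k}\alpha+\log d\Bigr)\ge64(b+7).
\]
Lemma~\ref{lem:order}, with $\alpha/2$, now removes the coins at the cost of $t$ more samples.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
We may assume $\alpha<1$. Let $\beta=\alpha/4$. We bound $\nr(k,3\beta)$ using the exponential mechanism~\cite{MT07}, as in~\cite{BNSSSU16}. Let $N=\lceil Cp\sqrt k/\beta^2\rceil$ for a large constant $C$, and let $\gamma=(p+2)/(\beta N)$. Let $A(\z)(\theta)$ be proportional to $\exp(-\gamma\sum_i\ell(\theta,z_i))$, and define $A_i$ by omitting the $i$th term.

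The ratio of $A_i(\z)$ to $A(\z)$ lies in $[e^{-\gamma},e^\gamma]$, so the influence is at most $N(e^{\gamma/2}-1)^2\le N\gamma^2$. The probability of error more than $\beta$ on $\z$ is at most $2^pe^{-\gamma\beta N}\le1/3$. Lemma~\ref{lem:repair} gives a solver with error $2\beta$ whose influence $\eta$ satisfies
\[
 \frac{k\eta}N\le12k\gamma^2+\frac{64k}{\beta^2N^2}\le\frac{172\beta^2}{C^2}.
\]
By Proposition~\ref{prop:compose}, $\nr(k,3\beta)\le N$. Now apply Theorem~\ref{thm:main} with $n=N$ and with $\beta$ in place of $\alpha$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Every nontrivial task}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the solver of Proposition~\ref{prop:extract} with $N=\lceil8n/\alpha^2\rceil$, so that $\eta=200n/k$ and $h=5(b+n\log N)/k$. It suffices to show that $\eta\ge1/100$ or $h\ge1/4$. Suppose that neither holds.

Then each $A(\z)$ has an answer $\theta(\z)$ of probability at least $2^{-h}>0.8$. If $\z$ and $\z'$ differ only in coordinate $i$, then $A_i(\z)=A_i(\z')$, so $\TV(A(\z),A(\z'))\le2\sqrt\eta<0.2$. Hence $\theta(\z)=\theta(\z')$. By changing one coordinate at a time, we see that a single answer $\theta$ lies in the support of every $A(\z)$.

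Correctness on the constant tuples gives $g(z)\le\eps+\alpha$ for all $g\in G_\theta$ and $z\in Z$. So the task is $(\eps+\alpha)$-trivial, a contradiction.
\end{proof}

\subsection{A task that needs coins but no data}

Both parts of Theorem~\ref{thm:tight} use the following \emph{coloring task}. A record is a pair $\{u,v\}$ of distinct elements of a finite set $V$. An answer is a coloring $\theta:V\to[q]$, where $q=100k$, and
\[
 \err(\theta,D)=\Pr_{\{u,v\}\sim D}[\theta(u)=\theta(v)].
\]
This is a convex task. On every $D$, a uniformly random coloring has expected error $1/q$, so its error exceeds $0.1$ with probability at most $1/(10k)$. Answering each query by a fresh random coloring is therefore $(0.1,k)$-accurate, and it does not use the sample.

\begin{lemma}\label{lem:brouwer}
Let $s\ge2^{10}$ and $|V|=q^s+1$. Every $(N,3/4,1/4,h)$-solver for the coloring task has $h\ge(\log s)/8$.
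\end{lemma}

\begin{proof}
For each set $L$ of at most $s$ colorings, fix a pair $z_L$ that is monochromatic under all of them. Such a pair exists by the pigeonhole principle. For a distribution $F$ over $\Theta$, let $D(F)$ be the law of $z_L$, where $L=\{\theta:F(\theta)\ge u\}$ and $u$ is uniform in $[1/s,2/s]$. The map $F\mapsto D(F)$ is continuous. By Brouwer's theorem, there is an $F$ with
\[
 F=\E_{\z\sim D(F)^N}[A(\z)].
\]
Suppose that $F(\theta)\ge2/s$. Then every pair in the support of $D(F)$ is monochromatic under $\theta$, so $\err(\theta,\z)=1$ almost surely. Correctness then gives $F(\theta)=0$, a contradiction. Thus $F(\theta)<2/s$ for all $\theta$.

The Efron--Stein inequality states that, for independent inputs, $\operatorname{Var}f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th input. Apply it to each coordinate of the unit vector $\sqrt{A(\z)}$, for $\z\sim D(F)^N$, and sum. This gives $1-\|\E\sqrt{A(\z)}\|^2\le1/4$. By Jensen's inequality, $\E\sqrt{A(\z)}\le\sqrt F$ coordinatewise. So $\E\langle\sqrt{A(\z)},\sqrt F\rangle\ge3/4$, and some $p=A(\z)$ satisfies $\langle\sqrt p,\sqrt F\rangle\ge3/4$.

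Let $Q=\{\theta:p(\theta)\ge s^{-1/2}\}$. Then $|Q|\le\sqrt s$, so $F(Q)\le2/\sqrt s\le1/16$. By Cauchy--Schwarz,
\[
 \tfrac34\le\sqrt{F(Q)}+\sqrt{p(\Theta\setminus Q)},
\]
and hence $p(\Theta\setminus Q)\ge1/4$. Each answer outside $Q$ has probability less than $s^{-1/2}$, so $H(p)\ge\frac14\cdot\frac12\log s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{Part 1.} Take $|V|=q^s+1$, so that $\log|Z|=\Theta(s\log k)$. Suppose that $(n,b,k,1/2)$ is achievable with $n\le k/800$. Proposition~\ref{prop:extract}, with $\alpha=1/4$ and $N=128n$, gives a solver with error $3/4$ and influence at most $1/4$. By Lemma~\ref{lem:brouwer},
\[
 b+n\log(128n)\ge\frac{k\log s}{40}.
\]
Since $128n\le s$, we have $n\log(128n)\le(k\log s)/800$. Hence $b\ge(k\log s)/50$.

\emph{Part 2.} Take $k=1$, let $V$ be a large ordered set, and let $\X=Z$. Consider a deterministic mechanism with $n$ samples, and ask it the identity query. Label each tuple $(u_1,v_1,\dots,u_n,v_n,w)$ with $u_i\ne v_i$ by the color that the mechanism assigns to $w$ on the sample $(\{u_i,v_i\})_{i\le n}$. By Ramsey's theorem, if $|V|$ is large enough as a function of $n$, there are $y_1<\dots<y_{6n}$ among which the label of a tuple depends only on its order type.

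Let $\PP$ be uniform on the $3n$ pairs $\{y_{2i-1},y_{2i}\}$. Every sample misses at least $2n$ of these pairs. The two elements of a missed pair have the same position relative to all sampled elements, so they receive the same color. The error is therefore at least $2/3$ on every sample.
\end{proof}

\end{document}
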